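# The Cost of Inference Rules in Parametric Logic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parametric logic places a sentence on layer $\beta$ when its truth value can be learned with at most $\beta$ mind changes, but each sentence is learned by its own classifier. We ask what becomes of the layers when a single logic has to learn all sentences together, and we find the exact worst-case answer for every nonnull countable ordinal $\beta$.

Under Cautious and Rational Monotony, less than $\beta+\omega$ mind changes suffice, and mere consistency already requires this bound. Under Cut or Or, the optimal bound is $\beta\cdot\omega$. When conclusions are drawn from a plausibility order on the possible worlds, it is $\beta\cdot\omega^2$. In each case, and in every paradigm, one reasoner meets the bound on all layers at once. The lower bounds hold for countable classes of languages presented by texts.

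## 1 Introduction

Deductive conclusions can be pooled and reused without risk. Two theorems of a consistent theory never contradict each other, and either can serve as a lemma in the proof of a third. Inductive conclusions are less accommodating. As Duhem observed [9], data can refute a conjunction of hypotheses without refuting any one of them, so that consistency may force the withdrawal of a true hypothesis. Using a conjecture as a lemma carries a further danger: every opinion formed under that conjecture may have to be formed again when it falls.

In the Parametric logic of Martin, Sharma and Stephan [18], deduction and induction are the lowest layers of a hierarchy defined by $\beta$-weak compactness. The layers of its first level correspond to classification with an ordinal bound on mind changes, in the sense of [1, 10]. The correspondence is established one sentence at a time, and nothing relates the classifiers for different sentences. Their verdicts need not be jointly consistent, let alone obey the rules of a nonmonotonic logic [13, 14]. Can the layers be realized by one logic, and how many additional mind changes does each of its rules cost?

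We show that there are three answers. For a sentence on layer $\beta$:

- consistency adds a finite number to $\beta$, and Cautious and Rational Monotony can be had within the same bound;
- Cut, the rule that permits the use of lemmas, multiplies $\beta$ by a finite number, and all the rules of rational consequence can be had within the same bound;
- a semantics given by an order on the possible worlds multiplies $\beta$ by an ordinal below $\omega^2$.

All three bounds are optimal. In particular, an order on the possible worlds can be forced to use a transfinite bound for a sentence that needs one mind change when learned alone.

Optimal ordinal bounds for a single learning problem have been characterized topologically in [8, 16]. Learning by belief revision has been studied in [3, 12, 17], and Genin and Kelly [11] relate principles of belief change to the avoidance of cycles and reversals of opinion. The closest result is due to Baltag, Gierasimczuk and Smets [2]: every problem that can be solved in the limit can be solved by conditioning on a plausibility order. That theorem concerns convergence on one question. The ordinal costs found here come from the interaction between the sentences of a language, and to our knowledge they have not been considered before.

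Several of our tools are borrowed. Lexicographic comparison along a list of closed sets occurs in [2]. Our two ways of handling a conflict in such a list are modelled on prioritized default reasoning [4, 6]. The stabilization step in the lower bounds is a relative of the locking sequence argument of [5].

Section 2 collects some facts about ordinals. Section 3 defines reasoners and their cost. Section 4 determines the cost of the inference rules, and Section 5 the cost of plausibility orders. Section 6 contains concluding remarks.

## 2 General notation

As in [18], $\star$ denotes concatenation, $e_{|n}$ is the initial segment of $e$ of length $n$, and $\tau\subset\sigma$ means that $\tau$ is a strict initial segment of $\sigma$. *Monotone* means nondecreasing, families of sets being ordered by inclusion.

Every ordinal has the form $\lambda+n$, with $\lambda$ null or a limit and $n\in\mathbb N$. Its parity is that of $n$, and $2\cdot(\lambda+n)=\lambda+2n$. We use the following facts without further comment.

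- A sum of finite ordinals indexed by $\{\alpha:\alpha\le\delta\}$ is smaller than $\delta+\omega$.
- A finite sum of ordinals smaller than $\omega^\xi$ is smaller than $\omega^\xi$. Hence the sum of an $\omega$-sequence of such ordinals is at most $\omega^\xi$.
- For $\beta\neq0$, the least power of $\omega$ greater than $\beta$ is $\beta\cdot\omega$.

A *block of exponent $\xi$* is an interval $[\alpha,\alpha+\omega^\xi)$ of countable ordinals. For each block of exponent $\xi>0$ we fix a partition into an increasing $\omega$-sequence of blocks of smaller exponents, called its *pieces*. A block of exponent $0$ is a singleton, and is its own only piece.

An ordinal-valued function $r$ on a topological space is *upper semicontinuous* if every point $x$ has a neighbourhood on which $r\le r(x)$. Equivalently, all sets $\{r\ge\alpha\}$ are closed. Such a function has a maximum on every nonempty compact set. Compact sets are not assumed to be Hausdorff.

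## 3 Reasoners

### 3.1 Paradigms and layers

A paradigm $\mathcal P=(\mathcal V,\mathcal L,\mathcal W,\mathcal D,\mathcal F)$ consists of a countable vocabulary, a countable fragment of $\mathcal L^{\mathcal V}_{\omega_1\omega}$, a class of possible worlds, and two sets of formulas, the possible data and the possible facts. We assume that $\mathcal W\ne\emptyset$, and identify data and facts with their universal closures.

For a sentence $\chi$, let $[\chi]$ be the class of its models in $\mathcal W$. We call $\chi$ *consistent* if $[\chi]\neq\emptyset$. The classes $[\chi]$, $\chi\in\mathcal D$, generate a topological space $\mathbb W$.

A finite sequence $\sigma$ over $\mathcal D\cup\mathcal F\cup\{\sharp\}$, where $\sharp$ is a pause symbol, also stands for the conjunction of the sentences in it. If $\sigma$ is consistent then $[\sigma]$ is an *evidence set*. We write $\mathcal E$ for the family of evidence sets.

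An *environment* for a world $\mathfrak M$ is an infinite sequence that lists all data true in $\mathfrak M$, possibly together with pauses and with facts true in $\mathfrak M$. If $e$ is such an environment, then every neighbourhood of $\mathfrak M$ contains $[e_{|n}]$ for all large $n$.

**Definition 1** *A* classifier *$g$ assigns to every consistent sequence one of three* verdicts: *accept, reject or abstain.*

*It* converges on *a sentence $\varphi$ if, on every environment for every world $\mathfrak M$, it eventually always accepts when $\mathfrak M\models\varphi$, and eventually always rejects otherwise.*

*A* counter *for $g$ is an ordinal-valued function $c$, defined on the consistent sequences that have an initial segment on which $g$ does not abstain. Whenever $\tau\subset\sigma$ are in its domain, we require $c(\sigma)\le c(\tau)$, with strict inequality if $g(\sigma)\ne g(\tau)$.*

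**Definition 2** *We let $|\varphi|_g$ be the least $\beta$ such that $g$ converges on $\varphi$ and has a counter with values at most $\beta$, and $\infty$ if there is no such $\beta$. The* layer *of $\varphi$ is $|\varphi|=\min_g|\varphi|_g$. We let $\Phi$ be the set of sentences $\varphi$ with $|\varphi|\neq\infty$.*

By [18, Proposition 46], $|\varphi|\le\beta$ iff for every possible knowledge base $T$, one of $\varphi$ and $\neg\varphi$ belongs to the layer $\Lambda^{\mathcal P}_{1,\beta}(T)$. This explains the terminology, but no proof below depends on it.

In [18], an abstention that follows an acceptance or a rejection is charged again at every step for as long as it lasts. Here only changes of verdict are charged, since a logic may have to suspend judgement. The value of $|\varphi|$ is unaffected, because a classifier can repeat its last opinion instead of abstaining.

### 3.2 Three kinds of reasoners

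**Definition 3** *A* reasoner *is a family $f=(f_\varphi)$ of classifiers, one for each sentence. We write $|\varphi|_f$ for $|\varphi|_{f_\varphi}$.*

*The reasoner is* adequate *if $|\varphi|_f\ne\infty$ for all $\varphi\in\Phi$.*

*It is* coherent *if for every consistent $\sigma$, any finitely many of its acceptances and rejections on $\sigma$ are all correct in some member of $[\sigma]$.*

A coherent reasoner may depend on the order in which data arrive. The next kind depends only on what the data say.

**Definition 4** *An* inference relation *is a relation $\mathrel{|\!\sim}$ between sentences such that for every $\chi$, the set $\{\varphi:\chi\mathrel{|\!\sim}\varphi\}$:*

- *depends only on $[\chi]$ and contains $\chi$;*
- *is closed under finite conjunction, and contains $\varphi'$ whenever it contains some $\varphi$ with $[\varphi]\subseteq[\varphi']$;*
- *contains only consistent sentences if $\chi$ is consistent.*

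We regard an inference relation as a coherent reasoner. On $\sigma$, it accepts $\varphi$ if $\sigma\mathrel{|\!\sim}\varphi$, rejects $\varphi$ if $\sigma\mathrel{|\!\sim}\neg\varphi$, and abstains otherwise. The standard further rules are the following [13, 14].

- **Cut:** if $\chi\mathrel{|\!\sim}\psi$ and $\chi\wedge\psi\mathrel{|\!\sim}\varphi$, then $\chi\mathrel{|\!\sim}\varphi$.
- **Or:** if $\chi\mathrel{|\!\sim}\varphi$ and $\psi\mathrel{|\!\sim}\varphi$, then $\chi\vee\psi\mathrel{|\!\sim}\varphi$.
- **Cautious Monotony:** if $\chi\mathrel{|\!\sim}\varphi$ and $\chi\mathrel{|\!\sim}\psi$, then $\chi\wedge\psi\mathrel{|\!\sim}\varphi$.
- **Rational Monotony:** if $\chi\mathrel{|\!\sim}\varphi$ and not $\chi\mathrel{|\!\sim}\neg\psi$, then $\chi\wedge\psi\mathrel{|\!\sim}\varphi$.

Cut and Cautious Monotony define the *cumulative* relations. Adding Or gives the *preferential* relations, and all four rules give the *rational* relations.

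**Property 5** *For inference relations, Or implies Cut, and Rational Monotony implies Cautious Monotony.*

*Proof.* Under the premises of Cut, both $\chi\wedge\psi$ and $\chi\wedge\neg\psi$ yield $\psi\to\varphi$. By Or, so does $\chi$, and hence $\chi\mathrel{|\!\sim}\varphi$. The second claim holds because a consistent $\chi$ cannot yield both $\psi$ and $\neg\psi$. ∎

The third kind of reasoner compares possible worlds. We use the semantics of [7, 15], which does not assume that most plausible worlds exist.

**Definition 6** *A* plausibility order *is a reflexive and transitive relation $\preceq$ on $\mathcal W$, greater worlds being more plausible. It defines an inference relation as follows: $\chi\mathrel{|\!\sim}\varphi$ iff for every $\mathfrak M\in[\chi]$ there is $\mathfrak N\succeq\mathfrak M$ in $[\chi]$ such that $\varphi$ holds in all $\mathfrak N'\succeq\mathfrak N$ in $[\chi]$.*

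We write $\prec$ for the strict part of $\preceq$. If every member of $[\chi]$ is $\preceq$ some maximal member of $[\chi]$, the condition says that $\varphi$ holds in all maximal members. For total orders it is the conditioning of [2].

**Definition 7** *Let a kind of reasoner and a nonnull countable ordinal $\beta$ be given. The* cost of layer $\beta$ *is the least ordinal $\delta$ such that every paradigm has an adequate reasoner $f$ of that kind with $|\varphi|_f<\delta$ whenever $|\varphi|\le\beta$.*

### 3.3 Gradings and lengths

The next lemma is a convenient form of the known link between mind changes and the difference hierarchy [18].

**Definition 8** *A* grading *of $\varphi$ is an upper semicontinuous function $r$ on $\mathbb W$ such that worlds with the same value agree on $\varphi$. Given $r$, we let $\varphi^\alpha$ be $\neg\varphi$ if $\alpha$ is the value of a world where $\varphi$ is false, and $\varphi$ otherwise.*

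We write $\sup r[\chi]$ for the supremum of $r$ on $[\chi]$.

**Lemma 9** *If $\varphi$ has a grading with values at most $\beta$, then $|\varphi|\le\beta$. If $\varphi\in\Phi$, then $|\varphi|$ is countable and $\varphi$ has a grading with values at most $2\cdot|\varphi|+1$.*

*Proof.* Given a grading $r$, put $c(\sigma)=\sup r[\sigma]$. Accept if $\varphi^{c(\sigma)}=\varphi$, and reject otherwise. Then $c$ is a counter. On an environment for $\mathfrak M$ its value is eventually $r(\mathfrak M)$, so the classifier converges on $\varphi$.

Conversely, let $g$ converge on $\varphi$ with a counter $c$ bounded by $|\varphi|$. The range of $c$ is countable, and replacing each value by its position in that range gives another counter. So $|\varphi|$ is countable.

Let $\rho(\mathfrak M)$ be the least $c(\sigma)$ such that $g$ does not abstain on $\sigma$, and $\sigma$ consists of pauses and of data true in $\mathfrak M$. If $\sigma$ attains this minimum then $g(\sigma)$ is correct in $\mathfrak M$. Otherwise, continuing $\sigma$ with the data true in $\mathfrak M$ would produce the opposite verdict and a smaller value.

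Put $r(\mathfrak M)=2\cdot\rho(\mathfrak M)+1$ if $\mathfrak M\models\varphi$, and $r(\mathfrak M)=2\cdot\rho(\mathfrak M)$ otherwise. With $\sigma$ as above, every $\mathfrak N$ in the open set $[\sigma]$ has $\rho(\mathfrak N)\le\rho(\mathfrak M)$. If equality holds, then $g(\sigma)$ is correct in $\mathfrak N$ as well. In both cases $r(\mathfrak N)\le r(\mathfrak M)$, so $r$ is a grading. ∎

**Notation 10** *For $\varphi\in\Phi$, we fix a grading $r_\varphi$ with values at most $2\cdot|\varphi|+1$. We define $\gamma_\varphi$ by $\omega^{\gamma_\varphi}\le\max(|\varphi|,1)<\omega^{\gamma_\varphi+1}$.*

If $\beta\ne0$ and $|\varphi|\le\beta$, then $\omega^{\gamma_\varphi+1}\le\beta\cdot\omega$. A set of ordinals with an upper bound smaller than $|\varphi|+\omega$ is covered by finitely many consecutive blocks of exponent $\gamma_\varphi$.

Counters will be assembled from parts. Fix an inference relation and a sentence $\varphi$, so that each evidence set receives a verdict on $\varphi$.

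**Definition 11** *A family $\mathcal K\subseteq\mathcal E$ has* length at most $\delta$ *if there is a monotone map $c$ from $\mathcal K$ to the ordinals smaller than $\delta$ such that $c(E')<c(E)$ whenever $E'\subseteq E$ receive different verdicts.*

If the relation $f$ converges on $\varphi$ and $\mathcal E$ has length at most $\delta$, then $|\varphi|_f\le\delta$.

**Lemma 12** *Let $\iota$ be a monotone map from $\mathcal K$ to the ordinals smaller than $\zeta$. If each fibre $\iota^{-1}(\eta)$ has length at most $\delta_\eta$, then $\mathcal K$ has length at most $\sum_{\eta<\zeta}\delta_\eta$.*

*Proof.* Let $c_\eta$ witness the bound for the fibre over $\eta$. On that fibre put $c(E)=(\sum_{\eta'<\eta}\delta_{\eta'})+c_\eta(E)$. ∎

## 4 Connections with nonmonotonic logic

### 4.1 Two inference relations

In this subsection $\mathcal P$ is arbitrary. A *completion* is a maximal set of sentences all of whose finite subsets have a model in $\mathcal W$. The theory $\mathrm{Th}(\mathfrak M)$ of a world is a completion, but there may be others.

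The completions form a compact space $\mathbb X$, the Stone space whose clopen sets are the sets $\widehat\chi=\{\Gamma:\chi\in\Gamma\}$. We have $\widehat\chi\subseteq\widehat\psi$ iff $[\chi]\subseteq[\psi]$. For an evidence set $E=[\sigma]$ we write $\widehat E$ for $\widehat\sigma$. We first transfer the gradings to $\mathbb X$.

**Lemma 13** *For every $\varphi\in\Phi$ there is an upper semicontinuous function $\hat r_\varphi$ on $\mathbb X$, bounded by an ordinal smaller than $|\varphi|+\omega$, with the following properties.*

1. *Completions with the same value agree on $\varphi$.*
2. *If $e$ is an environment for $\mathfrak M$, then for all large $n$, every completion $\Gamma$ that contains $e_{|n}$ satisfies $\hat r_\varphi(\Gamma)\le\hat r_\varphi(\mathrm{Th}(\mathfrak M))$.*

*Proof.* Put $t(\Gamma)=\min\{\sup r_\varphi[\chi]:\chi\in\Gamma\}$ and
$$\hat r_\varphi(\Gamma)=\begin{cases}2\cdot t(\Gamma)+1&\text{if }\varphi^{t(\Gamma)}\in\Gamma,\\ 2\cdot t(\Gamma)&\text{otherwise.}\end{cases}$$
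The bound and clause 1 are clear. Let $\chi$ attain the minimum for $\Gamma$. If $\Gamma'$ contains $\chi$ and agrees with $\Gamma$ on $\varphi$, then either $t(\Gamma')<t(\Gamma)$ or $\hat r_\varphi(\Gamma')=\hat r_\varphi(\Gamma)$. This proves upper semicontinuity.

For all large $n$ we have $\sup r_\varphi[e_{|n}]=r_\varphi(\mathfrak M)$. Hence $t(\mathrm{Th}(\mathfrak M))=r_\varphi(\mathfrak M)$ and $\hat r_\varphi(\mathrm{Th}(\mathfrak M))=2\cdot r_\varphi(\mathfrak M)+1$. For the same $n$, every $\Gamma$ that contains $e_{|n}$ has $t(\Gamma)\le r_\varphi(\mathfrak M)$. Clause 2 follows. ∎

Let $C_0,C_1,\dots$ list the closed sets $\{\hat r_\varphi\ge\alpha\}$, where $\varphi\in\Phi$ and $\alpha$ is an ordinal. There are only countably many of them. We think of them as conjectures, in decreasing order of priority.

For a closed $Y\subseteq\mathbb X$, put $Y_0=Y$. Let $Y_{k+1}$ be $Y_k\cap C_k$ if this set is nonempty, and $Y_k$ otherwise. Put $Y_\omega=\bigcap_kY_k$, which is nonempty whenever $Y$ is.

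Call $k$ a *conflict* for $Y$ if $C_k$ meets $Y$ but not $Y_k$. Let $\nu(Y)$ be the least conflict, or $\omega$ if there is none.

**Definition 14** *Let $Y=\widehat\chi$. The* careful relation *infers from $\chi$ the sentences that belong to all members of $Y_{\nu(Y)}$. The* bold relation *infers from $\chi$ the sentences that belong to all members of $Y_\omega$.*

Both are inference relations. The careful one stops at the first conflict, whereas the bold one passes over it.

The *address* of $\Gamma$ is the binary sequence whose $k$th bit is $1$ iff $\Gamma\in C_k$. By induction, $Y_k$ consists of the members of $Y$ whose first $k$ bits are lexicographically greatest. So $Y_\omega$ consists of the members of $Y$ with the greatest address.

**Lemma 15** *Both relations converge on every member of $\Phi$. The careful relation satisfies Rational Monotony, and the bold relation is rational.*

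*Proof.* Let $\varphi\in\Phi$, let $e$ be an environment for $\mathfrak M$, and put $\alpha=\hat r_\varphi(\mathrm{Th}(\mathfrak M))$. Choose $N$ such that $\{\hat r_\varphi\ge\alpha\}$ and $\{\hat r_\varphi\ge\alpha+1\}$ are among $C_0,\dots,C_{N-1}$. Put $Y=\widehat{e_{|n}}$. By Lemma 13, if $n$ is large then each $C_k$ with $k<N$ either contains $\mathrm{Th}(\mathfrak M)$ or misses $Y$. It follows that $\nu(Y)\ge N$ and that $\hat r_\varphi=\alpha$ on $Y_N$. So both relations give the correct verdict on $\varphi$.

Now put $Y=\widehat\chi$ and $Y'=\widehat{\chi\wedge\psi}$, and suppose that some $\Gamma\in Y_{\nu(Y)}$ contains $\psi$. Each $C_k$ with $k<\nu(Y)$ either contains $\Gamma$ or misses $Y$. By induction, $Y'_k=Y_k\cap Y'$ for all $k\le\nu(Y)$, and no $k<\nu(Y)$ is a conflict for $Y'$. Hence $Y'_{\nu(Y')}\subseteq Y_{\nu(Y)}$, which proves Rational Monotony for the careful relation.

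The description by addresses shows that $Y'_\omega=Y'\cap Y_\omega$ whenever $Y'\subseteq Y$ meets $Y_\omega$. It also shows that $(Y\cup Y')_\omega\subseteq Y_\omega\cup Y'_\omega$ for all closed $Y,Y'$. So the bold relation satisfies Rational Monotony and Or, and Property 5 gives the other two rules. ∎

**Proposition 16** *If $f$ is the careful relation, then $|\varphi|_f<|\varphi|+\omega$ for all $\varphi\in\Phi$.*

*Proof.* Let $\iota(E)$ be the maximum of $\hat r_\varphi$ on $\widehat E$. The map $\iota$ is monotone, and is bounded by an ordinal smaller than $|\varphi|+\omega$. By Lemmas 12 and 15, it suffices to show that each fibre has finite length.

Fix $\alpha$, and choose $N$ with $C_N=\{\hat r_\varphi\ge\alpha\}$. Let $\iota(E)=\alpha$ and $Y=\widehat E$. If $\nu(Y)>N$ then $Y_{N+1}\subseteq C_N$, so all members of $Y_{N+1}$ have value $\alpha$ and agree on $\varphi$. Thus the verdict at $E$ can always be read from $Y_{\min(\nu(Y),N+1)}$.

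The *pattern* of a completion records which of $C_0,\dots,C_N,\widehat\varphi$ it lies in. By the previous paragraph, the verdict at $E$ is determined by the set of patterns that occur in $\widehat E$. This set is monotone in $E$ and has at most $2^{N+2}$ elements. Its cardinality witnesses that the fibre has finite length. ∎

The same bound can be met without ever abstaining, if the monotony rules are not required. Enumerate the sentences, and keep only the member of $Y_{\nu(Y)}$ that is lexicographically greatest for this enumeration. The proof applies once patterns also record the sentences that precede $\varphi$.

**Proposition 17** *If $f$ is the bold relation, then $|\varphi|_f<\omega^{\gamma_\varphi+1}$ for all $\varphi\in\Phi$.*

*Proof.* Let $a(E)$ be the greatest address in $\widehat E$. For a finite binary string $u$, put $\mathcal K_u=\{E\in\mathcal E:u\subset a(E)\}$. Say that $u$ *forces* a block $I$ if $\hat r_\varphi(\Gamma)\in I$ for every $\Gamma$ whose address extends $u$. The choice of the sets $C_k$ gives:

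($*$) For any finitely many blocks there is $N$ such that, whenever $\hat r_\varphi(\Gamma)$ lies in one of them, the first $N$ bits of the address of $\Gamma$ force that block.

We prove by induction on $\xi$ that if $u$ forces a block $I$ of exponent $\xi$, then $\mathcal K_u$ has length at most $\omega^\xi$. If $\xi=0$, the verdict is constant on $\mathcal K_u$.

Suppose that $\xi>0$, and let $I_0,I_1,\dots$ be the pieces of $I$. Let $k$ be the length of $u$. For $E\in\mathcal K_u$, the members of $\widehat E$ whose address extends $u$ form the nonempty compact set $(\widehat E)_k$. So $\hat r_\varphi$ has a maximum on them, which lies in some piece $I_{\iota(E)}$. The map $\iota$ is monotone on $\mathcal K_u$.

Fix $l$, and let $N$ be given by ($*$) for $I_0,\dots,I_l$. If $\iota(E)=l$, then $a(E)_{|N}$ forces one of these pieces, because $a(E)$ is the address of a member of $(\widehat E)_k$. The map $E\mapsto a(E)_{|N}$ is monotone into a finite linear order. By the induction hypothesis and Lemma 12, $\iota^{-1}(l)$ has length smaller than $\omega^\xi$. Summing over $l$ completes the induction.

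Finally, cover the range of $\hat r_\varphi$ by finitely many blocks of exponent $\gamma_\varphi$, and let $N$ be given by ($*$) for these blocks. Lemma 12, applied to $E\mapsto a(E)_{|N}$, shows that $\mathcal E$ has length at most $\omega^{\gamma_\varphi}\cdot2^N$. ∎

### 4.2 A family of paradigms

We turn to lower bounds. Every nonnull ordinal has the form $\beta+n$, where $n\in\mathbb N$ and $\beta$ is $1$ or a limit ordinal. Replacing $\beta+n$ by $\beta$ changes none of our three bounds. So in the construction, and in all statements about it, *$\beta$ is $1$ or a countable limit ordinal*. In both cases $1+\beta$ is even.

Let $Z$ be the set of functions $x:\mathbb N\to\{\alpha:\alpha\le\beta\}$ such that $x(j)=\beta$ for all but finitely many $j$. Put
$$Q=\{y:y\le\omega^2\}\times Z.$$
Order $Z$ and $Q$ coordinatewise. Both are countable and have a greatest element. For $q\in Q$, $k\in\mathbb N$ and $x\in Z$, put
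$$\mathord\downarrow q=\{p\in Q:p\le q\},\qquad R_k(x)=\bigcup_{m\in\mathbb N}\mathord\downarrow(\omega\cdot k+m,x).$$
A *data set* is a nonempty finite union of sets of these two forms. The *hypotheses* are the singletons $\{q\}$ and the sets
$$\varphi_j=\{(y,x):1+x(j)\text{ is even}\},\quad \theta_k=\{(y,x):y\ge k\},\quad \psi=\{(y,x):y\text{ is even}\},$$
where $j,k\in\mathbb N$. Fix an enumeration of the data sets and an enumeration of the hypotheses.

**Definition 18** *The paradigm $\mathcal P_\beta$ has the vocabulary $\{\overline0,s,P,H\}$, with $P$ and $H$ unary, and the first-order language. It has $\mathcal D=\{P(\overline m):m\in\mathbb N\}$ and $\mathcal F=\emptyset$.*

*Its worlds are the Herbrand structures $\mathfrak M_q$, $q\in Q$. In $\mathfrak M_q$, the sentence $P(\overline m)$ holds iff $q$ is in the $m$th data set, and $H(\overline m)$ holds iff $q$ is in the $m$th hypothesis.*

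Thus environments are texts for the members of a countable class of languages. We identify $\mathfrak M_q$ with $q$, and a sentence with its set of models.

Each $\mathord\downarrow q$ is open, so monotone functions on $Q$ are upper semicontinuous. Hence $x(j)$ is a grading of $\varphi_j$, and $y$ is a grading of $\psi$ and of $\theta_k$. The singleton $\{q\}$ is graded by the function equal to $2$ strictly above $q$, to $1$ at $q$, and to $0$ elsewhere. By Lemma 9, all hypotheses belong to $\Phi$, and
$$|\varphi_j|\le\beta\quad\text{for all }j.$$
Note that $\varphi_j$ is true when $x(j)=\beta$ and false when $x(j)=0$. Its truth value changes whenever $x(j)$ is increased by one.

Let $f$ be an adequate reasoner in $\mathcal P_\beta$. For $\varphi\in\Phi$, fix a counter $c_\varphi$ for $f_\varphi$ with values at most $|\varphi|_f$. For a data set $D$, put
$$h_\varphi(D)=\min\{c_\varphi(\sigma):c_\varphi(\sigma)\text{ is defined and }D\subseteq[\sigma]\}.$$
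We abbreviate $h_\varphi(\mathord\downarrow q)$ to $h_\varphi(q)$.

**Lemma 19** *The following hold.*

1. *Let $q\in[\sigma]$ and finitely many members of $\Phi$ be given. Then $\sigma$ has an extension $\tau$ with $[\tau]=\mathord\downarrow q$ on which $f$ gives these sentences their truth values at $q$.*
2. *The function $h_\varphi$ is defined on all data sets, monotone, and bounded by $|\varphi|_f$.*
3. *Suppose that $f$ is an inference relation. Its verdict on $\varphi\in\Phi$ at $\mathord\downarrow q$ is the truth value of $\varphi$ at $q$. If data sets $D\subseteq D'$ receive different verdicts on $\varphi$, then $h_\varphi(D)<h_\varphi(D')$.*
4. *For any finitely many monotone ordinal-valued functions on $Z$, there is $x\in Z$ such that all of them are constant on $\{x':x'\le x\}$.*

*Proof.* All data sets are downward closed. So if we append the datum $\mathord\downarrow q$ to $\sigma$ and continue with an environment for $q$, the evidence set remains $\mathord\downarrow q$. Convergence gives clause 1. Applying it to the greatest element of $Q$ shows that $h_\varphi$ is everywhere defined, and the rest of clause 2 is immediate.

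The first part of clause 3 follows from clause 1. For the second, let $\sigma$ attain $h_\varphi(D')$. Then
$$h_\varphi(D')\ge c_\varphi(\sigma\star D')>c_\varphi(\sigma\star D'\star D)\ge h_\varphi(D).$$

For clause 4, choose a point that minimizes the first function. Among the points below it choose one that minimizes the second, and so on. ∎

The next lemma describes how a reasoner can lose $\beta$ mind changes on $\varphi_j$ without learning anything about the $j$th coordinate. Suppose that $x(j)=\beta$, and let $x_\alpha$ be obtained from $x$ by changing the value at $j$ to $\alpha$. Given $y<y'\le\omega^2$, the *ladder from $y$ to $y'$* is the increasing sequence of data sets
$$D_\alpha=\mathord\downarrow(y',x_\alpha)\cup\mathord\downarrow(y,x),\qquad\alpha\le\beta.$$

**Lemma 20** *Suppose that $f$ is an inference relation, and that for all $\alpha\le\beta$, it accepts $\varphi_j$ at $D_\alpha$ iff $\varphi_j$ is true at $(y',x_\alpha)$. Then*
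$$h_{\varphi_j}(y',x)\ge h_{\varphi_j}(y,x)+\beta.$$

*Proof.* The verdicts at $D_\alpha$ and $D_{\alpha+1}$ differ for all $\alpha<\beta$. By Lemma 19, $h_{\varphi_j}(D_\alpha)$ is strictly increasing in $\alpha$. Hence $h_{\varphi_j}(D_\beta)\ge h_{\varphi_j}(D_0)+\beta$. It remains to observe that $D_\beta=\mathord\downarrow(y',x)$ and $D_0\supseteq\mathord\downarrow(y,x)$. ∎

### 4.3 Relations between inference rules and mind changes

The first lower bound comes from repeating Duhem's observation.

**Proposition 21** *Let $f$ be an adequate coherent reasoner in $\mathcal P_\beta$. For every $n\in\mathbb N$ there is $j$ with $|\varphi_j|_f\ge\beta+n$.*

*Proof.* We may assume that $n>0$. For $q=(y,x)$, let $q[i:=\alpha]$ be obtained by changing $x(i)$ to $\alpha$. We build a sequence of data in $n$ rounds. We maintain a world $q=(y,x)$ consistent with the sequence, and a set $A$ of indices $i$ with $x(i)=\beta$. Initially $q$ is the greatest element of $Q$, and $A=\{0,\dots,n\}$.

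A round begins by extending the sequence so that the evidence set is $\mathord\downarrow q$ and $f$ accepts $\varphi_i$ for all $i\in A$. Put $B=A$. As long as $B$ has at least two elements, append the datum
$$\bigcup_{i\in B}\mathord\downarrow q[i:=0].$$
No world in this set satisfies all $\varphi_i$, $i\in B$. By coherence, one of these sentences is not accepted, and we remove its index from $B$. When only one index $i$ is left in $B$, we replace $q$ by $q[i:=0]$, remove $i$ from $A$, and end the round.

For every $j$ that remains in $A$, the sentence $\varphi_j$ was accepted at the start of the round and not accepted at some later step. After $n$ rounds, $A$ contains a single index $j$, and $c_{\varphi_j}$ has decreased at least $n$ times. Therefore $|\varphi_j|_f\ge h_{\varphi_j}(q)+n$.

For $\alpha<\beta$, the worlds $q[j:=\alpha+1]$ and $q[j:=\alpha]$ disagree on $\varphi_j$. Applying clause 1 of Lemma 19 to the first and then to the second gives
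$$h_{\varphi_j}(q[j:=\alpha+1])>h_{\varphi_j}(q[j:=\alpha]).$$
By monotonicity, $h_{\varphi_j}(q)\ge\beta$. ∎

Cut has a stronger effect. A reasoner that holds on to a refutable conjecture must, by Cut, adopt every opinion it would have if the conjecture were known. When the conjecture is refuted, those mind changes have been spent for nothing.

**Proposition 22** *Let $f$ be an adequate inference relation in $\mathcal P_\beta$ that satisfies Cut. For every $n\in\mathbb N$ there is $j$ with $|\varphi_j|_f\ge\beta\cdot n$.*

*Proof.* Let $x$ be given by clause 4 of Lemma 19 for the functions $x'\mapsto h_{\theta_{k+1}}(k+1,x')$, $k<n$. Choose $j$ with $x(j)=\beta$.

Fix $k<n$, and let $(D_\alpha)$ be the ladder from $k$ to $k+1$. We have
$$\mathord\downarrow(k+1,x_0)\subseteq D_\alpha\subseteq\mathord\downarrow(k+1,x),$$
and $h_{\theta_{k+1}}$ has the same value at both ends. By Lemma 19, the verdict on $\theta_{k+1}$ at $D_\alpha$ is the same as at $\mathord\downarrow(k+1,x)$. So $D_\alpha\mathrel{|\!\sim}\theta_{k+1}$.

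Since $D_\alpha\cap\theta_{k+1}\subseteq\mathord\downarrow(k+1,x_\alpha)$, it follows that
$$D_\alpha\mathrel{|\!\sim}\mathord\downarrow(k+1,x_\alpha).$$
By Cut, whatever is inferred from $\mathord\downarrow(k+1,x_\alpha)$ is inferred from $D_\alpha$. Hence the verdict on $\varphi_j$ at $D_\alpha$ is its truth value at $(k+1,x_\alpha)$. Lemma 20 gives
$$h_{\varphi_j}(k+1,x)\ge h_{\varphi_j}(k,x)+\beta.$$
This holds for all $k<n$, so $|\varphi_j|_f\ge h_{\varphi_j}(n,x)\ge\beta\cdot n$. ∎

We can now state the first main result.

**Proposition 23** *Let $\beta$ be any nonnull countable ordinal, and let $S$ be any subset of the four rules. For inference relations that satisfy $S$, the cost of layer $\beta$ is*

- *$\beta\cdot\omega$ if $S$ contains Cut or Or;*
- *$\beta+\omega$ otherwise.*

*For coherent reasoners, the cost is $\beta+\omega$.*

*Proof.* The upper bounds follow from Property 5, Lemma 15, and Propositions 16 and 17. The lower bounds follow from Property 5 and Propositions 21 and 22. ∎

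In particular, cumulative, preferential and rational relations all have the same cost.

## 5 Connections with belief revision

### 5.1 Ordering the possible worlds

The bold relation ranks completions, and the completion it prefers may be the theory of no possible world. When evidence sets are compact, these additional points are not needed.

**Proposition 24** *If all evidence sets are compact in $\mathbb W$, then some total plausibility order $f$ satisfies $|\varphi|_f<\omega^{\gamma_\varphi+1}$ for all $\varphi\in\Phi$.*

*Proof.* Carry out the construction of the bold relation with $\mathbb W$ and $r_\varphi$ in place of $\mathbb X$ and $\hat r_\varphi$, and order the worlds by their addresses. By compactness, $E_\omega$ is nonempty for every evidence set $E$, and it consists of the most plausible members of $E$. The functions $r_\varphi$ have the properties listed in Lemma 13, with worlds in place of completions. So the convergence argument of Lemma 15 and the proof of Proposition 17 apply unchanged. ∎

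Without compactness, a grading can be unbounded in a block, and the proof of Proposition 17 breaks down. Comparing worlds lexicographically by their gradings would charge each sentence for the layers of all sentences before it. We avoid this by refining many gradings in parallel, and by bringing in new sentences quickly enough that each is missing from only finitely many nodes of the construction.

**Proposition 25** *In every paradigm, some total plausibility order $f$ satisfies $|\varphi|_f<\omega^{\gamma_\varphi+2}$ for all $\varphi\in\Phi$.*

*Proof.* Enumerate $\Phi$, and let $r_i$ and $\gamma_i$ be the grading and the exponent of its $i$th member. Cover the range of $r_i$ by finitely many consecutive blocks of exponent $\gamma_i$, called the *initial blocks* for $i$.

A *box* of size $d$ is a sequence $B=(I_0,\dots,I_{d-1})$ of blocks. A world $\mathfrak M$ *lies in* $B$ if $r_i(\mathfrak M)\in I_i$ for all $i<d$.

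A *refinement* of $B$ is obtained by replacing each $I_i$ by one of its pieces. List the refinements by increasing sum of the indices of the chosen pieces, breaking ties arbitrarily. The list has order type $1$ or $\omega$. Extend the refinement in position $k$ to size $d+k+1$ by appending initial blocks for $d,\dots,d+k$, in all of the finitely many possible ways. The resulting boxes are the *children* of $B$. Order them first by $k$, and then lexicographically by the appended blocks.

The children form a list of order type at most $\omega$, and a world that lies in $B$ lies in exactly one of them. The ordering has the following property.

($*$) Suppose that $\mathfrak M$ lies in a child $B'$ of $B$, that $\mathfrak N$ lies in $B$, and that $r_i(\mathfrak N)\le r_i(\mathfrak M)$ for all $i$ smaller than the size of $B'$. Then $\mathfrak N$ lies in $B'$ or in an earlier child.

Starting from the empty box we obtain a tree, in which every world determines an infinite branch. Of two worlds, the more plausible is the one that takes the later child where their branches part. Worlds with the same branch are equally plausible.

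The *walk* of an evidence set $E$ starts at the root. At a box $B$, it moves to the last child that $E$ meets if there is a last one, and stops otherwise. Let $\mathcal K_B$ be the family of evidence sets whose walk visits $B$. By induction along the walk, if $E\in\mathcal K_B$ then the members of $E$ that lie in $B$ are strictly more plausible than all other members of $E$.

Let $\varphi$ be the $i$th member of $\Phi$. If the $i$th block of $B$ is a singleton, then all worlds that lie in $B$ agree on $\varphi$, and every $E\in\mathcal K_B$ receives the corresponding verdict.

*Convergence.* Along the branch of a world $\mathfrak M$, sizes increase and nonnull exponents decrease. So the branch contains a box $B$ whose $i$th block is a singleton. Let $d$ be its size. The set
$$U=\{\mathfrak N:r_l(\mathfrak N)\le r_l(\mathfrak M)\text{ for all }l<d\}$$
is a neighbourhood of $\mathfrak M$. If $\mathfrak M\in E\subseteq U$, then by ($*$) the walk of $E$ follows the branch of $\mathfrak M$ as far as $B$. So the verdict at $E$ is correct in $\mathfrak M$.

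*Length.* Suppose that the walk of $E$ stops at $B$. Let $V(E)$ be the set of truth values that $\varphi$ takes on $E$ in infinitely many children of $B$. This set is nonempty and monotone in $E$. If it has one element, that element gives the verdict, and otherwise the order abstains. So the evidence sets whose walk stops at $B$ form a family of length at most $2$.

Map $E\in\mathcal K_B$ to the position of the child to which its walk moves, or to $\omega$ if it stops. This map is monotone. By Lemma 12, if $\mathcal K_{B'}$ has length at most $\delta_{B'}$ for each child $B'$, then $\mathcal K_B$ has length at most
$$\Bigl(\sum_{B'}\delta_{B'}\Bigr)+2.\tag{1}$$

First consider boxes $B$ of size greater than $i$, and let $\xi$ be the exponent of the $i$th block. We claim that $\mathcal K_B$ has length at most $\omega^\xi+2$. For $\xi=0$ the verdict is constant. For $\xi>0$, induction bounds the length for each child by an ordinal smaller than $\omega^\xi$, and (1) proves the claim.

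Next consider boxes $B$ of the tree of size at most $i$. We show, by downward induction on the size, that $\mathcal K_B$ has length smaller than $\omega^{\gamma_i+2}$. The children of size at most $i$ form a finite initial part of the list, and the induction hypothesis applies to them. Every other child has an initial block in position $i$, and contributes at most $\omega^{\gamma_i}+2$. Together these other children contribute at most $\omega^{\gamma_i+1}$. So the sum (1) is smaller than $\omega^{\gamma_i+2}$.

Taking for $B$ the root, where $\mathcal K_B=\mathcal E$, completes the proof. ∎

### 5.2 Relations between plausibility and mind changes

The additional factor $\omega$ in Proposition 25 cannot be removed. To show this we use the data sets $R_k(x)$, which have played no role so far.

**Proposition 26** *Let $f$ be an adequate plausibility order in $\mathcal P_\beta$, total or not. For every $n\in\mathbb N$ there is $j$ with $|\varphi_j|_f\ge\beta\cdot\omega\cdot n$.*

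*Proof.* We first show that
$$p<q\ \text{ implies }\ p\prec q.\tag{2}$$
By Lemma 19, $\mathord\downarrow q\mathrel{|\!\sim}\{q\}$. So there is $p'\succeq p$ in $\mathord\downarrow q$ such that every $p''\succeq p'$ in $\mathord\downarrow q$ equals $q$. Taking $p''=p'$ gives $p'=q$. Thus $q\succeq p$, whereas $p\succeq q$ would imply $p=q$.

Let $x$ be given by clause 4 of Lemma 19 for the functions $x'\mapsto h_\psi(R_k(x'))$, $k<n$. Choose $j$ with $x(j)=\beta$. Fix $k<n$ and $y$ with $\omega\cdot k\le y<\omega\cdot(k+1)$. We claim:

($*$) There is $y'$ with $y<y'<\omega\cdot(k+1)$ such that $(y',x_0)\prec(y,x)$ fails.

Suppose otherwise. By (2), every member of $R_k(x_0)$ is then strictly less plausible than $(y,x)$. So the data sets
$$\mathord\downarrow(y,x)\cup R_k(x_0)\quad\text{and}\quad\mathord\downarrow(y+1,x)\cup R_k(x_0)$$
have $(y,x)$ and $(y+1,x)$, respectively, as their strictly most plausible members. They therefore receive different verdicts on $\psi$. The first is contained in the second, and both lie between $R_k(x_0)$ and $R_k(x)$. By Lemma 19, $h_\psi(R_k(x_0))<h_\psi(R_k(x))$. This contradicts the choice of $x$, and proves ($*$).

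Let $y'$ be given by ($*$), and let $(D_\alpha)$ be the ladder from $y$ to $y'$. Put $p=(y',x_\alpha)$ and $v=(y,x)$. By ($*$) and (2), $p\prec v$ fails. By (2), every other member of $D_\alpha$ is strictly less plausible than $p$ or than $v$. Hence $p$ is maximal in $D_\alpha$, the only other possible maximal member is $v$, and every member is $\preceq$ a maximal one.

Since $\varphi_j$ is true at $v$, it is accepted at $D_\alpha$ iff it is true at $p$. Lemma 20 gives
$$h_{\varphi_j}(y',x)\ge h_{\varphi_j}(y,x)+\beta.$$
As $y'<\omega\cdot(k+1)$, this step can be repeated any finite number of times, starting from $y=\omega\cdot k$. By monotonicity,
$$h_{\varphi_j}(\omega\cdot(k+1),x)\ge h_{\varphi_j}(\omega\cdot k,x)+\beta\cdot\omega.$$
This holds for all $k<n$, so $|\varphi_j|_f\ge\beta\cdot\omega\cdot n$. ∎

Propositions 25 and 26 give the second main result.

**Proposition 27** *For every nonnull countable ordinal $\beta$, the cost of layer $\beta$ for plausibility orders is $\beta\cdot\omega^2$. The same holds for total plausibility orders.*

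We can finally say which initial segments of the hierarchy survive. Say that a kind of reasoner *preserves* $\lambda$ if every paradigm has an adequate reasoner $f$ of that kind such that $|\varphi|<\lambda$ implies $|\varphi|_f<\lambda$.

**Corollary 28** *Let $\lambda>1$ be a countable ordinal.*

- *Coherent reasoners preserve $\lambda$ iff $\lambda$ is a limit ordinal. The same holds for inference relations with Rational Monotony.*
- *Inference relations with Cut preserve $\lambda$ iff $\lambda$ is a power of $\omega$. The same holds for rational relations.*
- *Plausibility orders preserve $\lambda$ iff $\lambda=\omega^\gamma$ for a limit ordinal $\gamma$.*

*Proof.* Suppose that the cost of some nonnull $\beta<\lambda$ exceeds $\lambda$. The corresponding lower bound gives a paradigm in which every adequate reasoner $f$ of that kind has $|\varphi|_f\ge\lambda$ for some $\varphi$ with $|\varphi|\le\beta$. So $\lambda$ is not preserved.

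If there is no such $\beta$, then $\lambda$ is preserved, because the reasoners of Propositions 16, 17 and 25 meet their bounds on all layers simultaneously. The three conditions in the statement say precisely that $\beta+\omega$, $\beta\cdot\omega$ and $\beta\cdot\omega^2$, respectively, are at most $\lambda$ for all nonnull $\beta<\lambda$. ∎

## 6 Conclusion

The classifiers that Parametric logic attaches to the sentences of $\Phi$ can be replaced by a single logic, and the resulting loss has a bound that depends only on the layer of the sentence being learned. The rules that tell a reasoner to keep its conclusions have the same cost as consistency. The rule that lets it build on them raises the bound from $\beta+\omega$ to $\beta\cdot\omega$. Requiring that conclusions come from an order on the intended interpretations raises it to $\beta\cdot\omega^2$, and this last increase can occur only when some evidence set is not compact.

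We have imposed no computability requirement, and we have considered only sentences that every possible knowledge base decides. It remains to be seen whether the same three bounds govern computable reasoners, and what replaces them for sentences that can only be classified positively.
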